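\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GD}{\nabla^{\sharp}}
\newcommand{\GC}{\nabla^{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Isoperimetry for rare events of a Poisson process]{Isoperimetry for rare events of a Poisson process and applications to Rubinstein distances}
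\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G55, 60E15, 60H07, 49Q20}
\keywords{Configuration space, Poisson measure, isoperimetry, bottleneck distance, Malliavin derivative, tail estimate, Rubinstein distance}

\begin{abstract}
We study the isoperimetric problem for the Poisson process of unit intensity in $\R^d$, the boundary of an event being measured by letting all the points move by a small amount. For $d=2,3,4$, we prove that among all events of a given sufficiently small probability, those with the smallest boundary are exactly the events that a ball is empty. This is false for every $d\ge5$, where overcrowded balls do better, and we find the exact asymptotics at zero of the isoperimetric profile for all $d\ge 2$. The proofs combine the differential and the discrete gradient on the configuration space. We then consider the $\ell^r$ matching distance between configurations. Its Lipschitz functionals are uniformly concentrated if and only if $1/r+1/d\le 1/2$. The associated Rubinstein distance to the Poisson measure is bounded by a constant times the $L^1$ norm of the differential gradient of the density if and only if $1/r+2/d\le1$, which for the quadratic distance means $d\ge4$.
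\end{abstract}

\maketitle

\section{Introduction}

Consider a Poisson process of unit intensity in $\R^d$, and denote by $\mu$ its law on the configuration space $\Gamma$. Two configurations are within bottleneck distance $t$ if one is obtained from the other by moving each point by at most $t$. Which events of a given probability are the least affected by such a perturbation? For Gaussian measures, the corresponding isoperimetric problem is solved by half-spaces \cite{Borell,ST}. For the Poisson measure it is not clear in advance that any inequality holds, because an event may depend on an arbitrarily large region of space.

The boundary is measured with the differential gradient $\GC$ of \cite{AKR,RS}, which moves the points of a configuration. In a sense made precise below, the surface measure of an event $A$ and the isoperimetric profile are
\[
\mu(\partial A)=\E\int_{\R^d}|\GC_x\one_A|\dd\omega(x),\qquad \I_d(p)=\inf\{\mu(\partial A):\mu(A)=p\}.
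\]
Let $\kappa_d$ be the volume of the unit ball and $\iota_d=d\kappa_d^{1/d}$ the Euclidean isoperimetric constant. The event that a ball of volume $\log(1/p)$ is empty has probability $p$ and surface measure
\begin{equation}\label{eq:void}
\iota_d\,p\,\bigl(\log(1/p)\bigr)^{1-1/d}.
\end{equation}

Our main purpose is to prove that, for $d\in\{2,3,4\}$ and all $p$ below a threshold depending on $d$, the profile $\I_d(p)$ is equal to \eqref{eq:void} and empty balls are the only minimizers. No monotonicity or locality is required of the competitors. The list of dimensions cannot be extended. In dimension one the profile vanishes. For every $d\ge2$, we show that the ratio of $\I_d(p)$ to \eqref{eq:void} converges as $p\to0$ to
\begin{equation}\label{eq:gamma}
\gamma_d=\inf_{s\ge0,\ s\ne1}\ \frac{|s-1|}{(s\log s-s+1)^{1-1/d}},
\end{equation}
and $\gamma_d<1$ exactly when $d\ge5$. In these dimensions, the event that a ball contains a suitable multiple of its expected number of points is asymptotically optimal. We do not determine the exact minimizers when $d\geq5$ or when $p$ is not small.

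The starting point of this work is the paper \cite{DJS} of Decreusefond, Joulin and Savy. When $\Gamma$ carries the total variation distance, they bound the Rubinstein distance between a Poisson measure and another probability measure by the $L^1$ norm of the discrete gradient of the density. They deduce an isoperimetric inequality, obtained first by Houdr\'e and Privault \cite{HP08}, in which the boundary is reached by adding a point. For the quadratic matching distance and the differential gradient, their semi-group bound remains abstract, for lack of a commutation relation. We settle for $\mu$ the question which this leaves open: the differential counterpart of their inequality holds if and only if $d\ge4$. More generally, we determine the $\ell^r$ matching distances for which it holds, and those for which $\mu$ is concentrated.

Some other works are close to ours. Sets of finite perimeter in $\Gamma$ were studied by Bru\'e and Suzuki \cite{BS}, with the $\ell^2$ norm of the gradient over the points. The $\ell^1$ norm used here is the one which appears in \cite{DJS}, and it is analogous to the sum of the geometric influences of \cite{KMS}. Bottleneck matchings were used in \cite{GRK} to bound fluctuations of geometric functionals, with a loss which grows with the volume. Finally, we reduce our problem to a lower bound on a fractional moment of the volume of the pivotal set. On the discrete cube such bounds go back to Talagrand \cite{Tal}, see also \cite{BG}. Their sharp form, with subcubes as extremal sets, was obtained by induction on the dimension in \cite{KP,BIM,DIR,DIRX}. Empty balls play the role of subcubes. However, one Poisson point can multiply a conditional probability by an arbitrarily large factor, whereas one bit can at most double it, and this is the cause of the transition at $d=5$.

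The proofs have two ingredients. The first is to use both gradients at once. The differential gradient is the spatial derivative of the discrete one, so that the Euclidean Sobolev inequality compares them. The second is to reveal the configuration in growing balls and to study the intensity of the conditioned process through the Clark formula. Martingale proofs of isoperimetric inequalities appear in \cite{CHL,BM,EG}, and the Clark formula was applied to entropy on the Poisson space by Wu \cite{Wu}. A single stopping time gives the asymptotics of the profile. To remove the error term, we show that every loss in this argument is controlled by one quantity, which vanishes when the conditioned intensity takes only the values $0$ and $1$, and that the same quantity produces a larger gain.

Section~\ref{sec:prelim} introduces the distances, the gradients and the surface measure. Section~\ref{sec:bounds} starts with an abstract lower bound, from which we derive the asymptotics of the profile in Theorem~\ref{thm:profile} and the exact minimizers in Theorem~\ref{thm:exact}. Section~\ref{sec:appl} contains the applications to tail estimates and to Rubinstein distances.

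\section{Preliminaries}\label{sec:prelim}

We take for $\Gamma$ the set of locally finite counting measures on $\R^d$, which is a Polish space for the vague topology. Expectation under $\mu$ is denoted by $\E$, and expectation under another measure $\nu$ by $\E_\nu$. We write $|B|$ for the volume of a set, $B_t=\{x:|x|\le t\}$, and $\|\cdot\|_a$ for the norm of $L^a(\R^d)$. Unless otherwise stated $d\ge2$, and we put
\[
\beta=1-\frac1d,\qquad q=\frac1\beta=\frac d{d-1}\in(1,2].
\]
The letters $c$ and $C$ denote positive constants which may change from line to line and depend only on $d$ and on the exponents under consideration.

The Mecke formula \cite[Theorem 4.1]{LP} states that for measurable $H\ge0$,
\[
\E\int H(\omega,x)\dd\omega(x)=\E\int H(\omega+\delta_x,x)\dd x .
\]
For a Poisson process of constant intensity $\lambda$, the right-hand side is multiplied by $\lambda$. In particular, changing $F$ on a $\mu$-null set changes $F(\omega+\delta_x)$ only on a $\mu\otimes\mathrm dx$-null set.

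\subsection{Distances on the configuration space}

For $r\in[1,\infty]$, the $\ell^r$ matching distance is
\[
\rho_r(\omega,\eta)=\inf\Bigl\{\bigl\|(|x_i-y_i|)_i\bigr\|_{\ell^r}:\ \omega=\sum_i\delta_{x_i},\ \eta=\sum_i\delta_{y_i}\Bigr\}\in[0,\infty].
\]
Thus $\rho_\infty$ is the bottleneck distance and $\rho_2$ is the Wasserstein distance of \cite{RS,DJS}. The symbol $\rho_1$ has a different meaning in \cite{DJS}.

Each $\rho_r$ is lower semi-continuous. Indeed, let $(\omega_n,\eta_n)\to(\omega,\eta)$ and take matchings of bounded cost between $\omega_n$ and $\eta_n$. They are counting measures on a fixed strip $\{|x-y|\le b\}$, on which both projections are proper. Hence a subsequence converges vaguely to a matching of $\omega$ and $\eta$, and the cost is lower semi-continuous along it.

We denote by $\Lip_r$ the set of universally measurable $F:\Gamma\to\R$ such that $|F(\omega)-F(\eta)|\le\rho_r(\omega,\eta)$ for all $\omega,\eta$. It contains $\rho_r(\cdot,A)\wedge b$ for every Borel set $A$ and $b>0$, since the sets $\{\rho_r(\cdot,A)<t\}$ are analytic. The Rubinstein distance $\T_r(\mu,\nu)$ is the infimum of the mean of $\rho_r$ over all couplings of $\mu$ and $\nu$, and
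\begin{equation}\label{eq:dual}
\T_r(\mu,\nu)=\sup\bigl\{\E_\nu F-\E F:\ F\in\Lip_r\text{ bounded}\bigr\}.
\end{equation}
This follows from the Kantorovich duality \cite[Theorem 5.10]{Vil}: if $F_1,F_2$ are bounded and continuous and $F_1(\eta)-F_2(\omega)\le\rho_r(\omega,\eta)$, then $F=\inf_\omega(F_2(\omega)+\rho_r(\omega,\cdot))$ belongs to $\Lip_r$ and lies between $F_1$ and $F_2$.

\subsection{The two gradients and the surface measure}

The discrete gradient is $\GD_xF(\omega)=F(\omega+\delta_x)-F(\omega)$. For $x\in\omega$, the differential gradient $\GC_xF(\omega)$ is the gradient at $y=x$ of $y\mapsto F(\omega-\delta_x+\delta_y)$. Suppose that $x\mapsto F(\omega+\delta_x)$ is locally Lipschitz, as it is for $F\in\Lip_r$. Then $\GC_xF(\omega+\delta_x)=\nabla_x\GD_xF(\omega)$, and the Mecke formula gives
\begin{equation}\label{eq:two}
\E\int|\GC_xF|^a\dd\omega(x)=\E\int|\nabla_x\GD_xF|^a\dd x,\qquad 1\le a<\infty.
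\end{equation}

For $a=1$, the right-hand side makes sense for every $F\in L^1(\mu)$. Indeed, the Mecke formula applied on the events $\{\omega(B_t)=n\}$ shows that $x\mapsto\GD_xF$ is almost surely locally integrable. It therefore has a total variation $\TV(\GD F)\in[0,\infty]$ on $\R^d$.

\begin{definition}
The variation of $F\in L^1(\mu)$ is $\V(F)=\E[\TV(\GD F)]$. The surface measure of an event $A$ is
\[
\mu(\partial A)=\V(\one_A)=\E[\Per(\Pi_A)],\qquad \Pi_A(\omega)=\{x\in\R^d:\GD_x\one_A(\omega)\ne0\},
\]
where $\Per$ is the De Giorgi perimeter. We call $\Pi_A$ the pivotal set of $A$.
\end{definition}

An event and its complement have the same surface measure. The Euclidean co-area formula \cite[Theorem 3.40]{AFP} yields
\begin{equation}\label{eq:coarea}
\V(F)=\int_\R\mu(\partial\{F>t\})\dd t .
\end{equation}
If $B$ is a ball, the pivotal set of $\{\omega(B)\le k\}$ is $B$ when $\omega(B)=k$ and is empty otherwise. Hence
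\begin{equation}\label{eq:count}
\mu(\partial\{\omega(B)\le k\})=\iota_d\,|B|^\beta\,\mu(\omega(B)=k).
\end{equation}
For $k=0$ this is \eqref{eq:void}. For $d=1$, the right-hand side is at most $2k^ke^{-k}/k!$. Letting $k\to\infty$ and adjusting $|B|$, we see that $\I_1=0$.

The next lemma is the Rademacher property, proved in \cite{RS} for $r=2$.

\begin{lemma}\label{lem:rad}
Let $F\in\Lip_r$ and $1/a+1/r=1$. Then the family $(|\GC_xF|)_{x\in\omega}$ has $\ell^a$ norm at most $1$, $\mu$-almost surely. If $r=\infty$, then for $t_0<t_1$,
\begin{equation}\label{eq:mink}
\int_{t_0}^{t_1}\mu(\partial\{F>t\})\dd t\le\mu(t_0<F<t_1).
\end{equation}
\end{lemma}

\begin{proof}
Fix the configuration outside $B_R$ and the number $n$ of points in $B_R$. As a function of these points, $F$ is $1$-Lipschitz for the $\ell^r$ sum of the Euclidean norms. By Rademacher's theorem it is differentiable almost everywhere, with a differential of dual norm at most $1$. Letting $R\to\infty$ gives the first assertion. For the second, apply it together with \eqref{eq:two} and \eqref{eq:coarea} to $(F\vee t_0)\wedge t_1$, whose gradient vanishes outside $\{t_0<F<t_1\}$.
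\end{proof}

We can now compare the two gradients.

\begin{lemma}\label{lem:sob}
Let $F$ be bounded and measurable and let $1\le a<d$. Then almost surely
\[
\|\GD F\|_{ad/(d-a)}\le C\,\|\nabla\GD F\|_a,
\]
where the last norm is the total variation if $a=1$. Moreover, every event $A$ satisfies
\begin{equation}\label{eq:piv}
\mu(\partial A)\ge\iota_d\,\E|\Pi_A|^\beta .
\end{equation}
\end{lemma}

\begin{proof}
If $g$ is locally integrable and $\|\nabla g\|_a<\infty$, there is a real number $m$ such that $\|g-m\|_{ad/(d-a)}\le C\|\nabla g\|_a$, see \cite[Section 4.5]{Hor} and \cite[Theorem 3.47]{AFP}. We have to show that $m=0$ for $g=\GD F$. By the Mecke formula, for $G\in L^2(\mu)$ and $z\in\R^d$,
\[
\E\int_{z+B_1}|\GD_xG|\dd x\le\E\bigl[|G|\,(\omega(z+B_1)+\kappa_d)\bigr]\le C\|G\|_{L^2(\mu)} .
\]
If $G$ depends only on a bounded region, the left-hand side vanishes for large $|z|$. Such functionals are dense, so it tends to $0$ as $|z|\to\infty$ for $G=F$. Hence $\int_{z_n+B_1}|\GD_xF|\dd x\to0$ almost surely along some sequence $z_n\to\infty$, which forces $m=0$.

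In particular, $\Pi_A$ almost surely has finite volume when it has finite perimeter. The Euclidean isoperimetric inequality then gives \eqref{eq:piv}.
\end{proof}

\section{Lower bounds on the surface measure}\label{sec:bounds}

\subsection{An abstract lower bound}

Let $f:\Gamma\to[0,1]$ be a Borel function with $p=\E f>0$, and let $\nu=f\mu/p$. Denote by $\F_t$ the $\sigma$-field generated by the restriction of $\omega$ to $B_t$, and set
\[
M_t=\E[f\mid\F_t],\qquad M^+_x=\E[f(\omega+\delta_x)\mid\F_{|x|-}],\qquad s_x=\frac{M_x^+}{M_{|x|-}},
\]
with $s_x=1$ if $M_{|x|-}=0$. We use the versions obtained by integrating out the part of the configuration which has not been revealed. Thus $s_x$ depends only on $x$ and on the restriction of $\omega$ to the open ball of radius $|x|$.

The nonnegative martingale $M$ is absorbed at $0$, so that
\[
\E\int M_x^+\one_{\{M_{|x|-}=0\}}\dd x=\E\int M_{|x|}\one_{\{M_{|x|-}=0\}}\dd\omega(x)=0 .
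\]
Hence $M_x^+=s_xM_{|x|-}$ almost everywhere. By conditioning on $\F_{|x|-}$, every predictable $H\ge0$ satisfies
\begin{equation}\label{eq:comp}
\E\int H_x\,f(\omega+\delta_x)\dd x=p\,\E_\nu\int H_x\,s_x\dd x .
\end{equation}
By the Mecke formula, the left-hand side equals $p\,\E_\nu\int H\dd\omega$. In other words, $\omega$ has compensator $s_x\dd x$ under $\nu$. The Clark formula \cite{LP11,Wu} reads
\[
M_t=p+\int_{B_t}M_{|x|-}(s_x-1)\,(\mathrm d\omega(x)-\mathrm dx).
\]
We have $M_t\to f>0$, $\nu$-almost surely. Therefore $\inf_tM_t>0$, the function $x\mapsto s_x$ is bounded, and
\begin{equation}\label{eq:doleans}
\log\frac{M_t}p=\int_{B_t}\log s_x\dd\omega(x)-\int_{B_t}(s_x-1)\dd x\qquad\nu\text{-a.s.}
\end{equation}

We need a weight $w$ and a majorant $\ell$ of the logarithm which is bounded at zero:
\[
w(s)=\begin{cases}s-1,&0\le s\le2,\\(s-1)^{q-1},&s\ge2,\end{cases}
\qquad
\ell(s)=\begin{cases}2(\sqrt s-1),&0\le s\le1,\\ \log s,&s\ge1.\end{cases}
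\]
From them we form
\[
\varphi(s)=(s-1)w(s),\qquad\chi(s)=(s\wedge1)\,\varphi(s),\qquad\psi(s)=s\ell(s)-s+1 .
\]
Note that $\chi$ vanishes only at $0$ and $1$. The restriction $d\le4$ enters through the last part of the following lemma, and nowhere else.

\begin{lemma}\label{lem:num}
The following statements hold.
\begin{enumerate}
\item[(i)] We have $|w|^k\le\varphi$ for $2\le k\le d$, and $s\ell(s)^2\le C\chi(s)$.
\item[(ii)] We have $0<\gamma_d\le1$ and $\psi\le\gamma_d^{-q}\varphi$. Moreover, $\gamma_d=1$ if and only if $d\le4$.
\item[(iii)] If $d\le4$, or if $s\le1$, then $\psi(s)\le\varphi(s)-\chi(s)/25$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,2]$ we have $|w|\le1$ and $\varphi=w^2$, while on $[2,\infty)$ we have $w\ge1$ and $\varphi=w^d$. This proves the first part of (i). The second follows from $|\ell(s)|\le2|s-1|$ on $[0,2]$, and from $q>1$ on $[2,\infty)$.

For $s\le1$, a direct computation gives
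\[
\varphi(s)-\psi(s)=s(1-\sqrt s)^2\ge\chi(s)/4 .
\]
For $s\ge1$, we have $\chi=\varphi$ and $\psi(s)=\int_0^{s-1}\log(1+v)\dd v$, so that $\psi\le\varphi/2$ on $[1,2]$. Next, $\log(1+v)\le1.27\,v^{1/3}$ for all $v\ge0$. This is clear for $v\le1$, it follows from $\log3<1.1$ for $1\le v\le2$, and for $v\ge2$ the inequality $\log y\le y/e$ gives
\[
\log(1+v)\le3\log\bigl((3v/2)^{1/3}\bigr)\le\frac3e\,(3v/2)^{1/3}\le1.27\,v^{1/3}.
\]
Hence $\psi(s)\le0.96\,(s-1)^{4/3}$ for $s\ge1$. If $d\le4$, then $q\ge4/3$, and so $\psi\le0.96\,\varphi$ on $[2,\infty)$. This proves (iii).

Let $h(s)=s\log s-s+1$, so that $\gamma_d^{-q}=\sup_{s\neq1} h(s)/|s-1|^q$. The supremum is finite because $1<q\le2$, and it is at least $1$ because $h(0)=1$. Since $\psi\le\varphi$ on $[0,2]$, while $\psi=h$ and $\varphi=(s-1)^q$ on $[2,\infty)$, we get $\psi\le\gamma_d^{-q}\varphi$. If $d\le4$, then $h\le\psi\le\varphi\le|s-1|^q$, so that $\gamma_d=1$. If $d\ge5$, then at $s=e^5$ we have $h(s)>4s>s^{5/4}>(s-1)^q$, so that $\gamma_d<1$.
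\end{proof}

We introduce the processes
\begin{gather*}
Q_t=\int_{B_t}\varphi(s_x)\dd x,\qquad\Delta_t=\int_{B_t}\chi(s_x)\dd x,\qquad X_t=\int_{B_t}|w(s_x)\,\GD_xf|\dd x,\\
Z_t=\int_{B_t}\ell(s_x)\,(\mathrm d\omega(x)-s_x\dd x),
\end{gather*}
the last one being used only under $\nu$. The processes $\Delta\le Q$ are adapted and continuous with values in $[0,\infty]$, because $s$ is locally bounded before the absorption of $M$ and equals $1$ afterwards. The process $X$ is in general not adapted. For $K>0$, let
\[
\tau_K=\inf\{t:Q_t\ge K\}\in[0,\infty].
\]
Then $Q_{\tau_K}\le K$, with equality when $\tau_K<\infty$.

\begin{proposition}\label{prop:abs}
Let $\sigma\le\tau$ be stopping times such that $Q_\tau$ is bounded.
\begin{enumerate}
\item[(i)] For every $\F_\sigma$-measurable $\theta\ge0$,
\[
\E\Bigl[\theta\int_{\sigma<|x|\le\tau}|w(s_x)\,\GD_xf|\dd x\Bigr]\ge p\,\E_\nu[\theta\,(Q_\tau-Q_\sigma)] .
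\]
In particular, $\E X_\tau\ge p\,\E_\nu Q_\tau$.
\item[(ii)] The process $Z_{t\wedge\tau}$ is a centered $\nu$-martingale, and $\E_\nu\sup_{t\le\tau}Z_t^2\le C\,\E_\nu\Delta_\tau$. On $\{\tau=\infty\}$, we have $\nu$-almost surely
\begin{equation}\label{eq:path}
\log(f/p)\le Z_\tau+\int_{\R^d}\psi(s_x)\dd x .
\end{equation}
\item[(iii)] There is $c_0>0$, depending only on $d$, with the following property. If $\mu(f>0)\le e^{-L}$ for some $L\ge\log2$, and $K=c_0L$, then $\E X_{\tau_K}\ge pK/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Jensen's inequality,
\[
\E\bigl[|\GD_xf|\bigm|\F_{|x|-}\bigr]\ge|s_x-1|\,M_{|x|-}=\E\bigl[|s_x-1|\,f\bigm|\F_{|x|-}\bigr].
\]
Multiplying by the nonnegative predictable process $\theta\one_{\{\sigma<|x|\le\tau\}}|w(s_x)|$ and integrating gives (i).

Under $\nu$, the process $Z$ is a local martingale whose predictable quadratic variation is $\int_{B_t}s_x\ell(s_x)^2\dd x\le C\Delta_t$. The first assertion of (ii) follows from Doob's inequality. In particular, $Z_t$ converges on $\{\tau=\infty\}$. Since $\log\le\ell$, identity \eqref{eq:doleans} gives $\log(M_t/p)\le Z_t+\int_{B_t}\psi(s_x)\dd x$, and we let $t\to\infty$.

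For (iii), take $c_0\le\gamma_d^q/4$ and $\tau=\tau_K$. By \eqref{eq:path} and Lemma~\ref{lem:num}(ii), on $\{\tau=\infty\}$ we have either $f<pe^{L/2}$ or $Z_\tau\ge L/4$. Hence
\[
\nu(\tau=\infty)\le e^{L/2}\mu(f>0)+\frac{CK}{L^2}\le\frac1{\sqrt2}+\frac{Cc_0}{\log2}\le\frac34
\]
if $c_0$ is small enough. Then $\E_\nu Q_\tau\ge K/4$, and (i) applies.
\end{proof}

When $f=\one_A$, H\"older's inequality and $|w|^d\le\varphi$ relate $X$ to the pivotal set:
\begin{equation}\label{eq:holder}
X_\tau\le|\Pi_A|^\beta\,Q_\tau^{1/d}.
\end{equation}

\subsection{The asymptotics of the isoperimetric profile}

Our first main result holds in every dimension $d\ge2$. Recall that $\gamma_d$ is defined in \eqref{eq:gamma}.

\begin{theorem}\label{thm:profile}
Let $d\ge2$, $0<p\le1/2$ and $L=\log(1/p)$. Then
\[
\max\Bigl(c,\ \gamma_d-\frac C{\sqrt L}\Bigr)\le\frac{\I_d(p)}{\iota_d\,p\,L^{1-1/d}}\le1,
\]
and this ratio converges to $\gamma_d$ as $p\to0$. In particular, if $d\ge5$, empty balls are not minimizers for any sufficiently small $p$.
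\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:void}. Let $\mu(A)=p$ and $f=\one_A$. By \eqref{eq:piv} and \eqref{eq:holder}, for every $K>0$,
\[
\mu(\partial A)\ge\iota_d\,K^{-1/d}\,\E X_{\tau_K}.
\]
Proposition~\ref{prop:abs}(iii) gives the lower bound $c$. Now take $K=\gamma_d^qL$ and $\tau=\tau_K$. On $\{\tau<\infty\}$ we have $Q_\tau=K$, and on $\{\tau=\infty\}$ inequality \eqref{eq:path} gives $Q_\tau\ge\gamma_d^q(L-Z_\tau)$, $\nu$-almost surely. Therefore
\[
\E X_\tau\ge p\,\E_\nu Q_\tau\ge p\,(K-\E_\nu|Z_\tau|)\ge p\,(K-C\sqrt L).
\]
Since $K^\beta=\gamma_dL^\beta$, this is the second lower bound.

For $d\le4$ the convergence follows, because $\gamma_d=1$. For $d\ge5$ the infimum in \eqref{eq:gamma} may be restricted to $s>1$, since the quotient is at least $1$ on $[0,1)$. Fix $s>1$ and recall that $h(s)=s\log s-s+1$. Let $k=\lceil sL/h(s)\rceil$, and choose a ball $B$ such that $A=\{\omega(B)\ge k\}$ has probability $p$. For fixed $u>1$, a Poisson variable with mean $k/u$ is at least $k$ with probability $\exp(-k\,h(u)/u+o(k))$, and $h(u)/u$ is strictly increasing on $(1,\infty)$. Hence $|B|\sim k/s\sim L/h(s)$ as $p\to0$. By dominated convergence,
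\[
\frac p{\mu(\omega(B)=k-1)}=\sum_{j\ge1}\frac{|B|^j}{k(k+1)\cdots(k+j-1)}\longrightarrow\frac1{s-1}.
\]
Thus \eqref{eq:count} gives $\mu(\partial A)\sim\iota_d\,p\,L^\beta\,(s-1)/h(s)^\beta$, and it remains to optimize over $s$.
\end{proof}

\subsection{The exact minimizers}

An event $A$ is called decreasing if $\omega+\delta_x\in A$ implies $\omega\in A$. The following theorem is the central result of the paper.

\begin{theorem}\label{thm:exact}
For every $d\ge2$ there is $p_d\in(0,1/2)$ with the following property. Let $A$ be an event of probability $p\in(0,p_d]$, and assume either that $d\in\{2,3,4\}$ or that $A$ is decreasing. Then
\begin{equation}\label{eq:exact}
\mu(\partial A)\ge\iota_d\,p\,\bigl(\log(1/p)\bigr)^{1-1/d}.
\end{equation}
Equality holds if and only if $A=\{\omega(B)=0\}$ for some ball $B$, up to a $\mu$-null set.
\end{theorem}

Some restriction on $p$ is needed in dimensions $2$ and $4$, as \eqref{eq:count} shows. For $d=2$, events $\{\omega(B)\le k\}$ of probability $1/2$ satisfy $\mu(\partial A)/\iota_2\to(2\pi)^{-1/2}<0.40$ as $k\to\infty$, whereas an empty ball gives more than $0.41$. For $d=4$, an event $\{\omega(B)\ge1\}$ of probability $1/10$ satisfies $\mu(\partial A)/\iota_4<0.17$, whereas an empty ball gives more than $0.18$. We do not know whether \eqref{eq:exact} holds for all $p\le1/2$ when $d=3$.

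The error in Theorem~\ref{thm:profile} comes from using \eqref{eq:holder} with a deterministic bound $K$ on $Q_\tau$. In the proof below $K$ is random. The weight $K^{-1/d}w(s_x)$ is then no longer predictable, and the first step estimates the resulting loss.

\begin{proof}
Let $f=\one_A$ and $L=\log(1/p)$. By \eqref{eq:piv}, we may assume that $\E|\Pi_A|^\beta<\infty$. Let $\eps\in(0,1/2)$ be a small number, to be chosen in terms of $d$. The constants $C$ below do not depend on $\eps$. Define
\[
\tau=\tau_{(1+\eps)L},\qquad\sigma=\tau\wedge\inf\{t:\Delta_t\ge50\,\eps L\},\qquad D=\E_\nu\Delta_\sigma,
\]
and
\[
K=\begin{cases}(1+\eps)L&\text{if }\sigma<\infty,\\ Q_\infty\vee(1-\eps)L&\text{if }\sigma=\infty.\end{cases}
\]
The variable $K$ is $\F_\sigma$-measurable, takes its values in $[(1-\eps)L,(1+\eps)L]$, and satisfies $Q_\tau\le K$. We shall prove that, for a suitable $\eps$ and all large $L$,
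\begin{equation}\label{eq:deficit}
\frac1p\,\E|\Pi_A|^\beta\ge L^\beta+\frac1{400}\,L^{-1/d}D .
\end{equation}
Together with \eqref{eq:piv}, this implies \eqref{eq:exact}.

\medskip
\noindent\textbf{\textit{Step 1: the loss due to the random normalization.}} We first claim that
\begin{equation}\label{eq:QX}
\E_\nu(Q_\sigma-X_\sigma)_+\le D .
\end{equation}
Indeed, $Q_\sigma-X_\sigma$ is the integral over $B_\sigma$ of $\varphi(s_x)-|w(s_x)|\one_{\Pi_A}(x)$. Where $s_x>1$, this is at most $\varphi(s_x)=\chi(s_x)$. Where $s_x\le1$, we have $\varphi(s_x)\le|w(s_x)|$, so that for $\omega\in A$ the integrand is at most
\[
\varphi(s_x)\one_{\{x\notin\Pi_A\}}=\varphi(s_x)\one_A(\omega+\delta_x).
\]
Since $\nu\le\mu/p$, identity \eqref{eq:comp} gives
\[
\E_\nu\int_{B_\sigma}\one_{\{s_x\le1\}}\varphi(s_x)\one_A(\omega+\delta_x)\dd x\le\E_\nu\int_{B_\sigma}\one_{\{s_x\le1\}}\,s_x\varphi(s_x)\dd x .
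\]
The last integrand is $\one_{\{s_x\le1\}}\chi(s_x)$, and \eqref{eq:QX} follows.

Set $\theta=K^{-1/d}$ and $\theta_0=((1+\eps)L)^{-1/d}$, so that $0\le\theta-\theta_0\le C\eps L^{-1/d}$. By \eqref{eq:holder},
\[
|\Pi_A|^\beta\ge\theta X_\tau=\theta_0X_\sigma+\theta\,(X_\tau-X_\sigma)+(\theta-\theta_0)X_\sigma .
\]
Proposition~\ref{prop:abs}(i) applies to the first two terms. For the third one, $\mu\ge p\nu$ and \eqref{eq:QX} give
\[
\frac1p\,\E[(\theta-\theta_0)X_\sigma]\ge\E_\nu[(\theta-\theta_0)X_\sigma]\ge\E_\nu[(\theta-\theta_0)Q_\sigma]-C\eps L^{-1/d}D .
\]
Adding the three estimates, we obtain
\begin{equation}\label{eq:step1}
\frac1p\,\E|\Pi_A|^\beta\ge\E_\nu[K^{-1/d}Q_\tau]-C\eps L^{-1/d}D .
\end{equation}

\medskip
\noindent\textbf{\textit{Step 2: the gain.}} In this step we work under $\nu$. If $A$ is decreasing, then $s_x\le1$. Under either assumption of the theorem, \eqref{eq:path} and Lemma~\ref{lem:num}(iii) therefore give
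\begin{equation}\label{eq:gain}
Q_\infty\ge L+\Delta_\infty/25-Z_\infty\qquad\text{on }\{\tau=\infty\}.
\end{equation}
If $\sigma<\tau$, then $\Delta_\sigma=50\,\eps L$ and $\Delta_\tau\le Q_\tau\le2L$. Thus $\Delta_\tau\le\Delta_\sigma/\eps$ in all cases. By Proposition~\ref{prop:abs}(ii), the event $\Omega_0=\{\sup_{t\le\tau}|Z_t|\le\eps L/2\}$ satisfies
\begin{equation}\label{eq:bad}
\nu(\Omega_0^c)\le\frac{CD}{\eps^3L^2}.
\end{equation}
Let $Y=\Delta_\sigma/100-Z_\sigma$. Since $\Delta_\sigma\le50\,\eps L$, we have $|Y|\le\eps L$ on $\Omega_0$. Proposition~\ref{prop:abs}(ii), applied to $\sigma$, gives
\begin{equation}\label{eq:Y}
\E_\nu Y=D/100,\qquad\E_\nu Y^2\le C(\eps L+1)D .
\end{equation}

We claim that $Q_\tau=K\ge L+Y$ on $\Omega_0$. If $\sigma=\infty$, then \eqref{eq:gain} gives $Q_\infty\ge L+Y\ge(1-\eps)L$, and the claim follows. Suppose that $\sigma<\infty$. If $\tau$ were infinite, we would have $\Delta_\infty\ge50\,\eps L$, and \eqref{eq:gain} would give $Q_\infty\ge(1+3\eps/2)L$, which is absurd. Hence $\tau<\infty$ and $Q_\tau=K=(1+\eps)L\ge L+Y$.

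Now $(1+y)^\beta\ge1+\beta y-y^2$ for $|y|\le1/2$, and $1+\beta y-y^2\le2$ for every real $y$. Consequently, both on $\Omega_0$ and on its complement,
\[
K^{-1/d}Q_\tau\ge L^\beta\Bigl(1+\beta\,\frac YL-\frac{Y^2}{L^2}-2\cdot\one_{\Omega_0^c}\Bigr).
\]
Taking expectations and using \eqref{eq:step1}, \eqref{eq:bad} and \eqref{eq:Y}, we arrive at
\[
\frac1p\,\E|\Pi_A|^\beta\ge L^\beta+L^{-1/d}D\,\Bigl(\frac\beta{100}-C\eps-\frac C{\eps^3L}\Bigr).
\]
Since $\beta\ge1/2$, we can choose first $\eps$ and then $p_d$ so that the bracket is at least $1/400$ for $p\le p_d$. This proves \eqref{eq:deficit}.

\medskip
\noindent\textbf{\textit{Step 3: the case of equality.}} Empty balls give equality by \eqref{eq:count}. Conversely, assume that equality holds in \eqref{eq:exact}. By \eqref{eq:piv} and \eqref{eq:deficit}, we have $\E|\Pi_A|^\beta=pL^\beta$ and $D=0$. The following assertions hold $\nu$-almost surely, and subsets of $\R^d$ are identified up to null sets.

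Since $\Delta_\sigma=0$, we have $\sigma=\tau$ and $s_x\in\{0,1\}$ for almost every $x\in B_\tau$. As $s_x\dd x$ is the compensator of $\omega$, every point $x$ of $\omega$ in $B_\tau$ satisfies $s_x=1$. Writing $N=\{x:s_x=0\}$, we deduce from \eqref{eq:doleans} that
\[
\log(M_t/p)=|N\cap B_t|=Q_t\qquad\text{for finite }t\le\tau .
\]
Since $M_t\le1$, this forces $\tau=\infty$, and then $|N|=L$. By \eqref{eq:QX}, we have $|N\cap\Pi_A|=X_\infty\ge Q_\infty=|N|$, so that $N\subset\Pi_A$. Since $\E_\nu|\Pi_A|^\beta\le L^\beta$, we conclude that $\Pi_A=N$.

The whole argument applies equally to balls growing from any center $z\in\mathbb Q^d$. Let $N_z$ be the corresponding set. For almost every $x$ we thus have $\one_{\Pi_A}(x)=\one_{N_z}(x)$ for all $z\in\mathbb Q^d$, $\nu$-almost surely. The variable $\one_{N_z}(x)$ is constant on the event that the ball of center $z$ and radius $|x-z|$ is empty, and this event has $\nu$-probability at least $1-\kappa_d|x-z|^d/p$. Letting $z\to x$, we see that $\one_{\Pi_A}(x)$ is $\nu$-almost surely constant. Hence there is a deterministic set $B$ of volume $L$ such that $\Pi_A=N=B$.

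Finally, $\E_\nu\,\omega(B)=\E_\nu\int_Bs_x\dd x=0$. Thus $A\subset\{\omega(B)=0\}$ up to a $\mu$-null set, and the two events coincide because both have probability $e^{-L}$. It follows that $\mu(\partial A)=p\Per(B)$, whence $\Per(B)=\iota_d|B|^\beta$. By the case of equality in the Euclidean isoperimetric inequality \cite[Theorem 14.1]{Mag}, the set $B$ is a ball.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Tail estimates}

We first integrate Theorem~\ref{thm:exact}, and then use Proposition~\ref{prop:abs} to treat all the distances $\rho_r$.

\medskip
\noindent\textbf{\textit{The bottleneck distance.}} In the range of Theorem~\ref{thm:exact}, no Lipschitz functional has a tail which decays more slowly than that of the distance from the origin to the nearest point.

\begin{proposition}\label{prop:tail}
Let $d\ge2$ and $F\in\Lip_\infty$, and assume either that $d\le4$ or that $\GD F\le0$. If $t_0\in\R$ and $R>0$ satisfy $\mu(F>t_0)\le e^{-\kappa_dR^d}\le p_d$, then
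\[
\mu(F>t_0+t)\le e^{-\kappa_d(R+t)^d},\qquad t\ge0 .
\]
In particular, if $d\in\{2,3,4\}$ and $A$ is a Borel set with $\mu(A^c)\le e^{-\kappa_dR^d}\le p_d$, then
\[
\mu\bigl(\rho_\infty(\cdot,A)>t\bigr)\le e^{-\kappa_d(R+t)^d},\qquad t\ge0,
\]
with equality for $A=\{\omega(B_R)\ge1\}$.
\end{proposition}

\begin{proof}
Let $g(u)=\mu(F>u)$. We may assume that $g(t_0+t)>0$. By \eqref{eq:mink} and Theorem~\ref{thm:exact}, we have $-g'\ge\iota_d\,g\,(\log(1/g))^\beta$ almost everywhere on $[t_0,t_0+t]$. Hence the nondecreasing function $(\kappa_d^{-1}\log(1/g))^{1/d}$ has derivative at least $1$ almost everywhere on this interval, and it increases by at least $t$. For the second assertion, take $F=\rho_\infty(\cdot,A)\wedge(t+1)$ and $t_0=0$.
\end{proof}

For instance, the proposition applies in every dimension $d\ge2$ to the covering radius $\sup_{y\in S}\operatorname{dist}(y,\omega)$ of a nonempty bounded set $S$, whatever its size and shape. The value on the empty configuration may be chosen arbitrarily.

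\medskip
\noindent\textbf{\textit{General matching distances.}} The Poisson measure is concentrated exactly when $d\ge2$ and $r$ is at least the Sobolev exponent $2d/(d-2)$, understood as $\infty$ in the plane. In particular, it is never concentrated for $\rho_2$.

\begin{theorem}\label{thm:conc}
Let $d\ge1$ and $r\in[1,\infty]$, and define $\alpha$ by $1/\alpha=1/r+1/d$.
\begin{enumerate}
\item[(i)] If $\alpha\ge2$, then every $F\in\Lip_r$ with median $m$ satisfies
\[
\mu(|F-m|>t)\le Ce^{-ct^\alpha},\qquad t\ge0,
\]
and the exponent $\alpha$ cannot be increased.
\item[(ii)] If $\alpha<2$, there are pairs of events of probability at least $1/10$ at arbitrarily large $\rho_r$-distance from each other.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $\alpha\ge2$, so that $d\ge2$. Let $a$ and $\alpha'$ be the conjugate exponents of $r$ and $\alpha$. Then $\alpha'=ad/(d-a)$, and both $\alpha$ and $d/a$ belong to $[2,d]$. Suppose that $0<\mu(F>t)\le e^{-L}$ with $L\ge\log2$, and for $b>0$ set
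\[
G=\min\bigl((F-t)_+/b,\,1\bigr),\qquad f=G^a,\qquad p=\E f,\qquad S=\E\|\GD G\|_{\alpha'}^a .
\]
Lemma~\ref{lem:sob}, identity \eqref{eq:two} and Lemma~\ref{lem:rad} give
\begin{equation}\label{eq:S}
S\le C\,\E\int|\GC_xG|^a\dd\omega(x)\le Cb^{-a}e^{-L}.
\end{equation}
On the other hand, $|\GD f|\le C(G^{a-1}|\GD G|+|\GD G|^a)$. Let $K=c_0L$. By Lemma~\ref{lem:num}(i), the function $w(s_x)\one_{\{|x|\le\tau_K\}}$ has $L^k(\R^d)$ norm at most $K^{1/k}$ for $k=\alpha$ and for $k=d/a$. Proposition~\ref{prop:abs}(iii) and H\"older's inequality yield
\begin{align*}
\frac{pK}4\le\E X_{\tau_K}&\le CK^{1/\alpha}\,\E\bigl[G^{a-1}\|\GD G\|_{\alpha'}\bigr]+CK^{a/d}S\\
&\le CK^{1/\alpha}p^{1-1/a}S^{1/a}+CK^{a/d}S .
\end{align*}
Since $1-a/d=a/\alpha'$, we get $S\ge c\,pL^{a/\alpha'}$, whichever of the two terms is the larger. Together with \eqref{eq:S}, this gives
\[
\mu(F>t+b)\le p\le Cb^{-a}L^{-a/\alpha'}e^{-L}.
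\]
The right-hand side is at most $e^{-L-1}$ when $b$ is a large enough constant times $L^{-1/\alpha'}$. Starting from $t=m$ and $L=\log2$ and iterating $n$ times, we obtain $\mu(F>m+Cn^{1/\alpha})\le e^{-n}$. The same holds for $-F$, and the tail estimate follows.

For large $R$, the event $A_R=\{\omega(B_{R/2})\ge|B_{R/2}|/2\}$ has probability at least $1/2$, and
\begin{equation}\label{eq:far}
\rho_r(\omega,\eta)\ge cR^{1+d/r}=cR^{d/\alpha}\qquad\text{if }\omega\in A_R\text{ and }\eta(B_R)=0 .
\end{equation}
This holds for all $d$ and $r$. Since $B_R$ is empty with probability $e^{-\kappa_dR^d}$, truncations of $\rho_r(\cdot,A_R)$ show that the exponent is optimal.

For (ii), let $g(x)=(1-|x|)_+$ and
\[
W_R(\omega)=\frac1{R^{d/2}\|g\|_2}\int g(x/R)\,(\mathrm d\omega(x)-\mathrm dx),
\]
which converges in law to a standard Gaussian variable as $R\to\infty$. Intersect each of the events $\{W_R\le0\}$ and $\{W_R\ge1\}$ with $\{\omega(B_R)\le2|B_R|\}$. For large $R$, both resulting events have probability at least $1/10$. In a matching between a configuration $\omega$ of the first and a configuration $\eta$ of the second, at most $4|B_R|$ pairs have a point in $B_R$. By H\"older's inequality,
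\[
1\le W_R(\eta)-W_R(\omega)\le CR^{-d/2-1}R^{d(1-1/r)}\rho_r(\omega,\eta).
\]
Hence $\rho_r(\omega,\eta)\ge cR^{d/\alpha-d/2}$, which tends to infinity when $\alpha<2$.
\end{proof}

\subsection{Upper bounds on Rubinstein distances}

We end with two estimates of the distance between $\mu$ and a measure which has a density with respect to it.

\medskip
\noindent\textbf{\textit{A bound by the differential gradient.}} The next result is the counterpart for $\GC$ of \cite[Theorem 3.2]{DJS}. Recall from \eqref{eq:two} that $\V(f)=\E\int|\GC_xf|\dd\omega(x)$ when $f$ is locally Lipschitz in the position of each point.

\begin{theorem}\label{thm:rub}
Let $d\ge1$ and $r\in[1,\infty]$. There is a finite constant $C$ such that
\begin{equation}\label{eq:rub}
\T_r(\mu,f\mu)\le C\,\V(f)
\end{equation}
for every probability density $f$ if and only if $1/r+2/d\le1$. In particular, \eqref{eq:rub} holds for $\rho_2$ exactly when $d\ge4$, and for $\rho_\infty$ exactly when $d\ge2$.
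\end{theorem}

For a Gibbs measure $\nu$ with density proportional to $e^{-U}$, where $U$ is locally Lipschitz in the position of each point, the right-hand side is $C\,\E_\nu\int|\GC_xU|\dd\omega(x)$. The distance is then controlled by the mean sum of the magnitudes of the forces.

\begin{proof}
Assume that $1/r+2/d\le1$. For bounded $F$, we have
\[
\E[Ff]-\E F=\int_0^\infty\Cov(F,\one_{\{f>t\}})\dd t .
\]
By \eqref{eq:dual} and \eqref{eq:coarea}, it is enough to prove that
\begin{equation}\label{eq:cov}
\Cov(F,\one_A)\le C\mu(\partial A)
\end{equation}
for every bounded $F\in\Lip_r$ and every event $A$.

Let $d=2$, so that $r=\infty$. Replacing $(F,A)$ by $(-F,A^c)$ if necessary, we may assume that $0<p=\mu(A)\le1/2$. Theorem~\ref{thm:conc} gives $\E e^{c(F-\E F)^2}\le C$. Jensen's inequality under $\mu(\cdot\mid A)$ then gives $\Cov(F,\one_A)\le Cp\sqrt{\log(1/p)}$, and \eqref{eq:cov} follows from Theorem~\ref{thm:profile}.

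Let $d\ge3$. We use a covariance identity, as in \cite{HP02,DJS}, for the semi-group of the discrete gradient. For $0<u<1$, let $P_uH(\omega)=\E'H(\omega^u+\eta)$. Here $\omega^u$ retains each point of $\omega$ independently with probability $u$, the process $\eta$ is an independent Poisson process of intensity $1-u$, and $\E'$ integrates over both with $\omega$ fixed. By \cite[Theorem 20.2]{LP}, if $G,H\in L^2(\mu)$ have square-integrable discrete gradients, then
\begin{equation}\label{eq:covid}
\Cov(H,G)=\int_0^1\E\int(P_u\GD_xH)\,\GD_xG\dd x\dd u .
\end{equation}
Our assumption means that the conjugate exponent of $r$ is at most $d/2$. Since $\omega^u+\eta$ has law $\mu$, Jensen's inequality, the Mecke formula for $\eta$ and Lemma~\ref{lem:rad} give, for $\mu$-almost every $\omega$,
\begin{align*}
\int|\nabla_xP_u\GD_xF|^{d/2}\dd x&\le\E'\int|\GC_xF(\omega^u+\eta+\delta_x)|^{d/2}\dd x\\
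&=\frac1{1-u}\,\E'\int|\GC_xF(\omega^u+\eta)|^{d/2}\dd\eta(x)\le\frac1{1-u}.
\end{align*}
As $P_u\GD F=u^{-1}\GD P_uF$, Lemma~\ref{lem:sob} applies with $a=d/2$ and yields
\[
\|P_u\GD F\|_d\le C(1-u)^{-2/d}\qquad\mu\text{-a.s.}
\]
Apply \eqref{eq:covid} to $H=\E[F\mid\F_n]$ and $G=\E[\one_A\mid\F_n]$, which are bounded and depend only on $B_n$. For $x\in B_n$, both $\GD_x$ and $P_u$ commute with the conditional expectation given $\F_n$. H\"older's inequality and the conditional Jensen inequality therefore give
\[
\Cov(H,G)\le C\int_0^1(1-u)^{-2/d}\dd u\ \E\|\GD\one_A\|_q\le C\,\E|\Pi_A|^\beta .
\]
Letting $n\to\infty$ and using \eqref{eq:piv}, we obtain \eqref{eq:cov}.

For the converse, let $g:\R^d\to[0,1]$ be smooth, equal to $0$ on $B_1$ and to $1$ outside $B_2$. Let $f$ be the density of the Poisson measure of intensity $g(x/R)\dd x$. Then $f(\omega+\delta_x)=g(x/R)f(\omega)$, so that $\V(f)=R^{d-1}\|\nabla g\|_1$. On the other hand, \eqref{eq:far} gives $\T_r(\mu,f\mu)\ge cR^{1+d/r}$ for large $R$. Hence \eqref{eq:rub} requires $1+d/r\le d-1$.
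\end{proof}

\medskip
\noindent\textbf{\textit{A bound by the entropy.}} The exact isoperimetric inequality also gives the best leading constant in a transport inequality involving the relative entropy $\mathrm{H}(\nu\mid\mu)=\E_\nu\log(\mathrm d\nu/\mathrm d\mu)$.

\begin{proposition}
Let $d\in\{2,3,4\}$. For every probability measure $\nu\ll\mu$,
\[
\T_\infty(\mu,\nu)\le\Bigl(\frac{\mathrm H(\nu\mid\mu)}{\kappa_d}\Bigr)^{1/d}+C .
\]
If $\nu$ is the measure $\mu$ conditioned on a ball being empty, the two sides differ by at most a constant depending only on $d$.
\end{proposition}

\begin{proof}
Let $F\in\Lip_\infty$ be bounded. By Theorem~\ref{thm:conc} and Proposition~\ref{prop:tail}, there is a constant $C_1$ such that $W=(F-\E F-C_1)_+$ satisfies $\mu(W>t)\le e^{-\kappa_d(t+1)^d}$ for all $t\ge0$. Hence $\E e^{\kappa_dW^d}\le C$. Jensen's inequality and the variational formula for the entropy give
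\[
\kappa_d(\E_\nu W)^d\le\kappa_d\,\E_\nu[W^d]\le \mathrm H(\nu\mid\mu)+C,
\]
and the bound follows from \eqref{eq:dual}. If $\nu=\mu(\cdot\mid\omega(B_R)=0)$, then $\mathrm H(\nu\mid\mu)=\kappa_dR^d$, while $\T_\infty(\mu,\nu)\ge R-\E\operatorname{dist}(0,\omega)$.
\end{proof}

\end{document}
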